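# The five minimax rates of active ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many actively chosen comparisons are needed to learn an ordering from an arbitrary class, in the worst case over item distributions. We assume that the class contains the true ordering, that repeated comparisons are independent, and that near-ties are rare: each item accounts for at most an $Lt$ fraction of items whose comparison with it has margin below $t$. Up to logarithmic factors and class-dependent constants, the budget needed for Kendall error $\epsilon$ is always one of

$$1+\frac{L^2}{\epsilon^2},\qquad \frac1{\sqrt\epsilon}+\frac{L^2}{\epsilon^2},\qquad \frac1\epsilon+\frac{L^2}{\epsilon^2},\qquad \frac1\epsilon+\frac{L^2}{\epsilon^3},\qquad \infty .$$

All five occur, and explicit combinatorial conditions decide which applies. For $L\ge\sqrt\epsilon$, a new dimension gives the budget of every class up to logarithmic factors alone. In that regime, one sampling rule that ignores item attributes is near-optimal for all classes, and uniform sampling needs about $1/\epsilon$ times as many comparisons or more. The rates are the same in- and out-of-sample. Our results concern the number of comparisons, not computation.

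## 1 Introduction

Experts who find it hard to score an item can often say which of two items ranks higher. If items have attributes, a model fitted to a few such comparisons can order a large collection, including items that no annotator has seen.

Bergström et al. (2024) study this task when comparisons of similar items are noisier than others. They bound the ordering error of a linear Bradley–Terry model in terms of the comparisons collected. The bound motivates GURO, a sampling rule that combines annotation noise (aleatoric uncertainty) with model uncertainty (epistemic uncertainty). On human data, they also find large gains from a *hybrid* model, which adds a free offset to each item's score. They leave open a lower bound on the ordering error with a matching upper bound, and suggest moving to learned representations. Behind these questions lies a general one: which properties of a preference model determine the number of comparisons it needs?

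For noiseless binary classification, the answer is known. Up to logarithmic factors, a class needs $1$, $1/\epsilon$ or infinitely many labels (Hanneke and Yang, 2015). Treating each pair of items as an example does not settle the ordering problem, for two reasons. The error is measured under a product distribution, so an item from one pair can be compared with an item from another. In addition, orderings are transitive. We show that this structure produces two further rates, and no others.

**Contributions.** We work under a near-tie condition that generalizes the margin condition of Bergström et al. (Section 2). We introduce the *block dimension* of a class of orderings and show that it determines the minimax budget, up to logarithmic factors, when $L\ge\sqrt\epsilon$ (Theorem 1). We then prove that every well-specified class has one of five rates, uniformly in $L$ (Theorem 2). Our algorithm also certifies its own error and competes, up to a constant factor, with the best of many misspecified models (Theorem 3). As applications, we obtain the minimax rate of linear models without a norm bound and a guarantee for hybrid models (Section 5.1).

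## 2 Ordering items with an arbitrary preference model

Let $\mathcal X$ be a set of items, identified with their attributes. A *preference model* is a class $\mathcal H$ of at least two strict total orders on $\mathcal X$. Any class of scoring functions gives such a model once ties are broken by a fixed rule.

An instance consists of a distribution $P$ on $\mathcal X$, a true order $h_*$ and an annotator. The support of $P$ is finite but arbitrarily large. Unequal weights describe collections in which attributes repeat. Asked to compare distinct items $x,x'$, the annotator agrees with $h_*$ with probability $1/2+\Delta(x,x')$, independently of the past. The *margin* $\Delta$ is symmetric and takes values in $(0,1/2]$.

Let $E_h$ be the set of ordered pairs of distinct items on which $h$ and $h_*$ disagree. The *ordering error* is
$$R(h)=P^2(E_h),\qquad P^2=P\times P.$$
If $P$ is uniform on $n$ items, this is $1-1/n$ times the normalized Kendall distance.

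**Assumption 1 (Noise level $L\ge0$).** For every $t\in(0,1/4]$ there are sets $A_t(x)\not\ni x$ with $P(A_t(x))\le Lt$, such that any two distinct items in the support with $\Delta(x,x')<t$ satisfy $x'\in A_t(x)$ or $x\in A_t(x')$.

In words, each near-tie is charged to one of its two items, and no item is charged too much. Bergström et al. consider $n$ equally weighted items whose margins at ranks $i,j$ are at least $|i-j|\Delta_*$. This implies Assumption 1 with $L=2/(n\Delta_*)$. The case $L=0$ includes noiseless annotators. We assume no link function.

The learner draws a pool of independent items from $P$, adaptively requests at most $T$ comparisons within the pool, and returns an order on $\mathcal X$. Let $T^*(\epsilon,L)$ be the least budget for which some learner has $\mathbb E[R]\le\epsilon$ on all instances with $h_*\in\mathcal H$ that satisfy Assumption 1.

This is the *out-of-sample* problem. In the *in-sample* problem, the learner knows $P$ and may compare any two items in its support. We prove the upper bounds out-of-sample and the lower bounds in-sample, so all results hold for both.

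Throughout, $0<\epsilon\le1/8$, and $c,C$ denote positive absolute constants. The symbols $\tilde O$ and $\tilde\Theta$ hide fixed powers of the logarithms of $(1+L)/\epsilon$ and of the dimensions appearing in the bound.

## 3 Related work

**Active preference learning:** Jamieson and Nowak (2011) study geometric rankings and observe that exact recovery can take linearly many comparisons in fixed dimension. Ailon et al. (2014) give relative-error guarantees for ranking, and Maystre and Grossglauser (2017) analyze Quicksort as a sampling rule under Bradley–Terry noise. Zhao and Jun (2026) give instance-dependent bounds for classifying all given pairs under a linear logistic model. Alon et al. (2026) learn unrestricted and geometric orders from counterexamples. To our knowledge, minimax rates for arbitrary classes of orderings were not previously known.

**Active classification:** The closest result is the minimax analysis of Hanneke and Yang (2015), whose star number we adapt to items. From them and Kääriäinen (2006), we take the idea of repeating a query until its answer is clear or a cap is reached. For classes with finite VC dimension on pairs, this idea already gives an upper bound of order $1/\epsilon+L^2/\epsilon^2$. Our jump number is essentially the inference dimension of Kane et al. (2017), maximized over a threshold item. We use their leave-one-out argument and their construction in $\mathbb R^3$. Hopkins et al. (2020) extend that framework to noisy comparisons. Sampling where consistent models disagree goes back to Cohn et al. (1994).

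**Learning relations:** The VC dimension of the slices of a relation, which is $D(1)$ below, governs learning from fully labeled samples under product distributions (Livni and Mansour, 2019; Coregliano and Malliaris, 2024). The boundary of learnability in Theorem 2 is therefore the expected one. Our contribution is the rates inside that boundary.

## 4 How many comparisons does a model need?

The answer depends on which items a model can move independently of each other.

**Definition 1 (Block dimension).** Consider disjoint finite *blocks* $S_1,\dots,S_r\subseteq\mathcal X$, each with a designated *pivot* and at least one other item. They are *shattered* if, for every choice of a side (above or below) for each non-pivot item, some $h\in\mathcal H$

- places all of $S_b$ below all of $S_{b+1}$ for every $b<r$, and
- places each non-pivot item on the chosen side of its own pivot.

Let $D(m)$ be the supremum of the number of non-pivot items in shattered families of at most $m$ blocks. Let $D_\infty=\sup_mD(m)$.

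A subfamily of a shattered family is shattered. Hence
$$1\le D(m)\le D(km)\le kD(m)\qquad\text{for all integers }k,m\ge1. \tag{1}$$

**Definition 2 (Star and jump numbers).** A *star* consists of finite sets $W\subseteq Y$ and orders $h_0$ and $(h_x)_{x\in W}$ in $\mathcal H$, where $h_x$ agrees with $h_0$ on $Y\setminus\{x\}$ but not on $Y$. It is a *jump star* if $Y=W\cup\{a\}$ for some $a\notin W$, and every $h_x$ disagrees with $h_0$ on $(x,a)$. Let $\mathsf s$ and $\mathsf j$ be the suprema of $|W|$ over stars and jump stars, respectively.

Our first result says that the block dimension controls the number of orders that can be told apart at resolution $1/m$. An order *refines* an ordered partition if it agrees with it on all pairs from different parts. All proofs are in the appendices.

**Lemma 1 (Bracketing).** Let $Q$ be a distribution on at most $n$ items, and let $m\ge1$. There is a family $\mathcal B$ of ordered partitions of these items with
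$$|\mathcal B|\le n^2(n+1)^{D(m)\lceil\log_{3/2}(2m)\rceil}$$
such that every $h\in\mathcal H$ refines a member of $\mathcal B$. In each member, the pairs of distinct items that share a part have $Q^2$-mass at most $2/m$.

The proof runs Quicksort on every order in the class and applies Definition 1 to each level of the recursion. Conversely, any shattered family can be weighted so that all its informative comparisons are near-ties. The two arguments give matching bounds.

**Theorem 1 (The cost of noise).** For every class $\mathcal H$ and every $L\ge0$, with $D=D(\lceil1/\epsilon\rceil)$,
$$c\,D\Big(1+\frac{L^2}{\epsilon^2}\Big)\le T^*(\epsilon,L)\le\tilde O\Big(\frac{D(1)}\epsilon+\frac{DL^2}{\epsilon^2}\Big).$$
The upper bound uses $\tilde O(D(1)/\epsilon)$ pool items. In particular, $T^*=\tilde\Theta(DL^2/\epsilon^2)$ when $L\ge\sqrt\epsilon$. A learner whose pairs are independent draws from $P^2$ needs at least $cD(1+L^2/\epsilon^2)/\epsilon$ comparisons.

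At lower noise levels, the term $D(1)/\epsilon$ can be improved for some classes. The next theorem identifies those classes and the possible improvements.

**Theorem 2 (Five rates).** Every class satisfies exactly one of the conditions below. Uniformly in $L\ge0$, the budget $T^*(\epsilon,L)$ equals the stated rate up to constants depending on $\mathcal H$ and fixed powers of $\log((1+L)/\epsilon)$.

| Type | Condition | Rate |
|---|---|---|
| I | $\mathsf s<\infty$ | $1+L^2\epsilon^{-2}$ |
| II | $\mathsf s=\infty$, $\mathsf j<\infty$, $D_\infty<\infty$ | $\epsilon^{-1/2}+L^2\epsilon^{-2}$ |
| III | $\mathsf j=\infty$, $D_\infty<\infty$ | $\epsilon^{-1}+L^2\epsilon^{-2}$ |
| IV | $D_\infty=\infty$, $D(1)<\infty$ | $\epsilon^{-1}+L^2\epsilon^{-3}$ |
| V | $D(1)=\infty$ | $\infty$ |

More precisely, in addition to Theorem 1, every class satisfies
$$T^*\ge c\max\big\{\min(\mathsf s,\epsilon^{-1/2}),\ \min(\mathsf j,\epsilon^{-1})\big\}, \tag{2}$$
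$$T^*\le\tilde O\big(D_\infty\mathsf s^{5/2}+D_\infty L^2/\epsilon^2\big), \tag{3}$$
$$T^*\le\tilde O\big(\sqrt{D_\infty\mathsf j/\epsilon}+D_\infty L^2/\epsilon^2\big)\qquad\text{if }\epsilon\le1/(D_\infty\mathsf j^7). \tag{4}$$

Each finite rate is the sum of an epistemic cost, which remains with a perfect annotator, and an aleatoric cost. Repeating each query of a noiseless algorithm would multiply these costs, but the optimal learner only adds them. The theorem also rules out intermediate behavior. For example, no class has budget $\epsilon^{-1/3}$ or $\epsilon^{-2/3}$ at $L=0$, or $\epsilon^{-5/2}$ at $L=1$.

## 5 Sort, then sample (STS)

Our algorithm first settles most pairs in a pool by sorting and inference. It then samples from the pairs that remain open.

Let $N$ be a large number that bounds the budget, the pool size, and the numbers of runs and candidate classes. Put $\lambda=10\log N$.

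A *test with threshold* $t\in[1/N,1/4]$ compares one pair repeatedly. After $r$ comparisons, it stops and *certifies* the majority answer if the observed frequency differs from $1/2$ by more than $\sqrt{\lambda/(2r)}$. It gives up after $\lfloor3\lambda/t^2\rfloor$ comparisons.

> **Algorithm 1: One run of STS**
>
> **Require:** pool size $n\ge3$, threshold $t$, a sorting stage, a budget.
>
> 1. Draw $n$ items from $P$. Let $\hat P$ be their empirical distribution.
> 2. Run the sorting stage. It returns a symmetric set $G$ of *open* pairs and the order of every other pair of distinct pool items. Put $w=\hat P^2(G)$. Discard the run if this stage exhausts the budget.
> 3. If $w>0$, repeatedly draw a pair from $\hat P^2$ conditioned on $G$ and test it with threshold $t$, until the budget is spent.

The basic sorting stage uses neither attributes nor the model.

**Stage Q, with parameter $\beta$.** Start with the pool as one bucket, and perform $\ell=\lceil\log_{4/3}n\rceil$ levels. At each level, process every bucket $S$ with $\hat P(S)>\beta$ as follows. Draw a pivot from $\hat P$ conditioned on $S$, and test it against the other items of $S$ with threshold $1/4$. Let $S^-$, $S^+$ and $Z$ be the items certified below it, certified above it and left unresolved. Replace $S$ by the two buckets $S^-\cup Z$ and $S^+\cup Z$. At the end, a pair is open if the certified answers do not order it by transitivity.

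Bounds (3) and (4) use two other stages, which also exploit the model. They are given in Appendix C.3.

**Fitting a model.** Fix a run, a class, an integer $1\le m\le N$, and the first $M\ge0$ completed tests of step 3. Let $e(h)$ be the $\hat P^2$-mass of the pairs outside $G$ on which $h$ contradicts the sorting stage. Let $b(h)$ count the tests among these $M$ that did not certify the answer predicted by $h$. The *certificate* of $h$ is
$$U(h)=C_0\left(e(h)+w\min\Big\{1,\frac{b(h)+D(m)\lambda^2}{M}\Big\}+\frac1m+\frac{D(1)\lambda}n\right), \tag{5}$$
where $C_0$ is an absolute constant and the minimum is $1$ if $M=0$. STS performs several independent runs. It returns the order with the smallest certificate over all runs, classes, $m$ and $M$.

Trying a grid of parameters removes the need to know $\epsilon$, $L$ or the class while sampling.

**Theorem 3 (One rule for all models).** There is a version of STS whose sampling uses only the budget $T$ and ignores item attributes, with the following property. Fix in advance at most $T$ classes. On any instance satisfying Assumption 1, with $h_*$ arbitrary, its output $\hat h$ satisfies with probability at least $1-1/T$
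$$R(\hat h)\le U(\hat h)\le C\Big(\min_{h\in\mathcal H}R(h)+\epsilon\Big)$$
for every listed class $\mathcal H$ and every $\epsilon$ such that
$$T\ge C\Big(\frac{D_{\mathcal H}(1)}\epsilon+\frac{D_{\mathcal H}(\lceil1/\epsilon\rceil)L^2}{\epsilon^2}\Big)\log^CT.$$

**Computational complexity:** With stage Q, sampling takes time polynomial in $T$. Minimizing (5) is a weighted empirical risk minimization problem, which can be hard.

### 5.1 Linear and hybrid models

Types II–V correspond to four ways of restricting a hybrid model. Let $\mathcal X=\mathbb Z$, and give item $x$ the score $x+\zeta_x$.

| | Offsets in $[-2,2]$ | Offsets of any size |
|---|---|---|
| At most one nonzero offset | Type II | Type III |
| Any number of nonzero offsets | Type IV | Type V |

Theorem 2 can thus be read as saying that a model is hard exactly to the extent that it can imitate per-item offsets. Linear models already do so in dimension three.

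**Corollary 1 (Linear models).** For the scores $\theta^\top x$ on $\mathbb R^d$, with ties broken lexicographically,
$$T^*=\tilde\Theta\Big(1+\frac{L^2}{\epsilon^2}\Big)\ \text{ if }d\le2,\qquad T^*=\tilde\Theta\Big(\frac d\epsilon+\frac{dL^2}{\epsilon^2}\Big)\ \text{ if }d\ge3.$$
The same holds if the annotator is also known to prefer $x$ to $x'$ with probability $\sigma(\theta_*^\top(x-x'))$, where $\sigma$ is the logistic function and $\|\theta_*\|$ is unrestricted.

**Corollary 2 (Hybrid models).** Let $\nu_k$ be the least error of a score $\theta^\top x+\zeta_x$ on $\mathbb R^d$ with at most $k$ nonzero offsets. Under Assumption 1, with probability at least $1-1/T$, STS achieves
$$R(\hat h)\le C\min_{0\le k<T}\left\{\nu_k+\Big(\frac{d+k}T+L\sqrt{\frac{d+k}T}\Big)\log^CT\right\}.$$

The choice $k=0$ gives the fast initial progress of a contextual model. Once $k$ reaches the number of items, $\nu_k=0$ and the plateau caused by misspecification disappears. Bergström et al. observed this pattern empirically for their hybrid algorithms.

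## 6 Conclusion

Under a near-tie condition, every class of orderings has one of five minimax rates. When noise dominates, the block dimension determines the budget, and attributes are needed only for fitting the model.

These statements concern the worst item distribution. Attribute-based rules such as GURO may do better on particular distributions, and we do not decide whether GURO is minimax optimal. The $d/\epsilon$ lower bound for linear models uses exponentially large parameters, so it does not apply under a moderate norm bound. The exact dependence of the epistemic cost on $\mathsf s$, $\mathsf j$ and $D_\infty$ remains open, as does the case where each pair can be annotated only once.

## A Notation and standard facts

We write $X_1,\dots,X_n$ for the pool and $\hat R(h)=\hat P^2(E_h)$ for the error on it. We use four facts.

**(F1) Sauer's lemma.** A set family of VC dimension $v$ has at most $(n+1)^v$ traces on $n$ points.

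**(F2) Relative deviations.** For such a family, with probability at least $1-\delta$, every member $E$ satisfies
$$P(E)\le2\hat P(E)+\frac{4\big(v\log(2n+1)+\log(4/\delta)\big)}n.$$
This follows from Theorem 5.1 of Boucheron et al. (2005) and (F1).

**(F3) Chernoff bounds.** If $K$ is binomial with mean $\mu$ and $z>0$, each of the events $\{\mu>2K+8z\}$ and $\{K>2\mu+z\}$ has probability at most $e^{-z}$.

**(F4) Random pivots.** Draw a pivot in proportion to weight from an ordered set of mass $\mu$. The masses $\mu_-,\mu_+$ strictly below and above it satisfy $\mathbb E[\mu_-^2+\mu_+^2]\le\frac23\mu^2$. Indeed, if the pivot is selected by a uniform quantile $V\in[0,\mu]$, then $\mu_-\le V$ and $\mu_+\le\mu-V$.

## B Proof of Lemma 1

A *seed* assigns to every nonempty subset $S$ of the items an independent pivot, drawn from $Q$ conditioned on $S$. Given a seed and $h$, start from the partition with one part. Call a part *active* if it has at least two items and mass above $1/m$. At each of $\ell=\lceil\log_{3/2}(2m)\rceil$ levels, split every active part according to $h$ into the items below its pivot, the pivot itself, and the items above it.

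**Step 1. A fixed seed produces few partitions.** Fix the partition at some level. It has at most $m$ active parts, and every order that leads to it refines it. The next partition is determined by the set of items that lie above their own pivots. By Definition 1, these sets form a family of VC dimension at most $D(m)$. By (F1) and induction, the seed produces at most $(n+1)^{D(m)\ell}$ final partitions.

**Step 2. A random seed works for a fixed order.** Let $\Phi$ be the sum of the squared masses of the active parts. An active part has not been split before, so its pivot is independent of the earlier levels. By (F4), the final value satisfies $\mathbb E\Phi\le(2/3)^\ell\le1/(2m)$. Hence $\Phi\le1/m$ with probability at least $1/2$. Inactive parts contribute at most $1/m$ to the mass of distinct pairs that share a part, so that mass is then at most $2/m$.

**Step 3. A few seeds work for all orders.** There are at most $n!$ orders on the items, and $n!\,2^{-n^2}<1$. Thus some list of $n^2$ seeds contains a working seed for each order. Let $\mathcal B$ consist of the partitions that these seeds produce and that meet the bound $2/m$. ∎

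## C Proofs of the upper bounds

Call a test *faulty* if, at some step $r$, its observed frequency differs from the true probability by more than $\sqrt{\lambda/(2r)}$. There are at most $N$ tests, each with at most $3\lambda N^2$ steps. By Hoeffding's inequality, some test is faulty with probability at most $6\lambda N^{-7}\le N^{-2}$.

We therefore analyze the process in which each test is separately conditioned on not being faulty. It can be coupled to agree with the real process except with probability $N^{-2}$. Its runs remain independent, and its rules for drawing items are unchanged.

A test that is not faulty stops once $r>2\lambda/\Delta^2$, unless it has already given up. So in this process:

- every certified answer is correct;
- every test with $\Delta\ge t$ certifies an answer;
- every test costs at most $3\lambda/\max(\Delta,t)^2$ comparisons.

In particular, stage Q orders all pairs outside $G$ correctly. The same holds for the other two stages when $h_*\in\mathcal H$. Thus $e(h)=\hat P^2(E_h\setminus G)$.

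### C.1 Certificates are valid

**Lemma 2.** If $C_0$ is large enough, then with probability at least $1-N^{-2}$, every certificate satisfies $R(h)\le U(h)$.

*Proof.* Fix a run and a class.

**Step 1. From the population to the pool.** For an item $a$, let $E_{h,a}=\{x:(x,a)\in E_h\}$. These sets are obtained from the sets $\{x:x\succ_ha\}$ by symmetric difference with a fixed set. Their VC dimension is therefore at most $D(1)$.

By (F2), there is $\kappa=O(D(1)\lambda/n)$ such that, for each fixed $a$, except with probability $N^{-10}$,
$$P(E_{h,a})\le3\hat P(E_{h,a})+\kappa\qquad\text{for all }h\in\mathcal H. \tag{6}$$
The same holds for $a=X_i$. To see this, condition on $X_i$, apply (F2) to the other $n-1$ draws, and use $2n/(n-1)\le3$.

By a union bound and Markov's inequality, except with probability $2N^{-9}$, (6) holds for all pool items and for all $a$ outside a set of $P$-mass $1/n$. Since $E_h$ is symmetric,
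$$R(h)\le3\sum_aP(a)\hat P(E_{h,a})+\kappa+\frac1n=\frac3n\sum_{i=1}^nP(E_{h,X_i})+\kappa+\frac1n\le9\hat R(h)+4\kappa+\frac1n.$$

**Step 2. From the pool to the tests.** Condition on the pool and on $G$, with $w>0$, and draw the pairs for step 3 in advance. Fix $m$ and $M\ge1$, and take $\mathcal B$ from Lemma 1 with $Q=\hat P$.

For $B\in\mathcal B$, let $E_B$ be the set of pairs from different parts that $B$ orders incorrectly. Let $K_B$ count the pairs in $E_B$ among the first $M$. By (F3), except with probability $N^{-10}$,
$$\hat P^2(E_B\cap G)\le\frac wM\big(2K_B+8\log|\mathcal B|+8\lambda\big)\qquad\text{for all }B\in\mathcal B.$$

If $h$ refines $B$, then $E_B\subseteq E_h$ and $\hat P^2(E_h\setminus E_B)\le2/m$. No test certifies a wrong answer, so $K_B\le b(h)$. Since $\log|\mathcal B|=O(D(m)\lambda^2)$,
$$\hat R(h)\le e(h)+\frac{Cw}M\big(b(h)+D(m)\lambda^2\big)+\frac2m.$$
We also always have $\hat R(h)\le e(h)+w$. Combine the two steps, and take a union bound over the at most $N^4$ choices of run, class, $m$ and $M$. ∎

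### C.2 A good sorting stage gives a small certificate

Suppose that $n\ge D(1)\lambda/\epsilon$ and that the sorting stage uses threshold $t'$. Call the pool *regular* if $\hat P(A_{t'}(X_i))\le2Lt'+\epsilon$ for all $i$. Conditioning on $X_i$ and applying (F3) shows that the pool is regular except with probability $N^{-9}$.

**Lemma 3.** Let $D=D(\lceil1/\epsilon\rceil)$, $\nu=\min_{h\in\mathcal H}R(h)$ and $t_0=\min(1/4,\epsilon/L)$, and take $t\in[t_0/2,t_0]$. Suppose that, on each regular pool, the sorting stage has expected cost at most $T_1$ and $\mathbb Ew\le\bar w$. Then a run with budget at least
$$8T_1+C\lambda^3D\Big(1+\frac{\bar w}\epsilon+\frac{L^2}{\epsilon^2}\Big)$$
produces a certificate of at most $C(\nu+\epsilon)$ with probability at least $1/2$.

*Proof.* First ignore the budget. Take $m=\lceil1/\epsilon\rceil$. If $w\le\epsilon$, take $M=0$. Otherwise take $M=\lceil wD\lambda^2/\epsilon\rceil\le2wD\lambda^2/\epsilon$.

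Assumption 1 gives $P^2(\Delta<s)\le2Ls$ for $s\le1/4$. Also, $\mathbb E\hat P^2(F)\le P^2(F)$ for every fixed set $F$ of pairs of distinct items.

**Step 1. Size of the certificate.** Let $h$ attain $\nu$. A pair counted by $b(h)$ lies in $E_h$ or has margin below $t$. Hence
$$\mathbb E\,U(h)\le C_0\big(\mathbb E\hat R(h)+\mathbb E\hat P^2(\Delta<t)+3\epsilon\big)\le C_0(\nu+5\epsilon).$$

**Step 2. Cost.** On pairs of distinct items, let $\phi=\max(\Delta,t)^{-2}\mathbf 1\{\Delta<1/4\}$. A test costs at most $3\lambda(16+\phi)$. Splitting the margins into dyadic ranges gives
$$\int\phi\,dP^2\le\frac{2Lt}{t^2}+\sum_{i\ge0}\frac{2L\,2^{i+1}t}{(2^it)^2}=\frac{10L}t.$$

Given the pool and $G$, the $M$ tests have expected cost at most
$$\frac{6\lambda^3D}\epsilon\Big(16w+\int\phi\,d\hat P^2\Big).$$
Their expected cost on the event that the pool is regular is thus at most $(6\lambda^3D/\epsilon)(16\bar w+10L/t)$. Finally, $L/(t\epsilon)=O(1+L^2/\epsilon^2)$.

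Apply Markov's inequality with factor $8$ to the certificate and to the total cost. The probability of failure is at most $1/4+N^{-9}$. ∎

After $\lceil\lambda\rceil$ such runs, Lemmas 2 and 3 and the coupling give
$$R(\hat h)\le U(\hat h)\le C(\nu+\epsilon)\qquad\text{with probability at least }1-1/N. \tag{7}$$

### C.3 Three sorting stages

Fix a regular pool and a number $u\ge2Lt'+\epsilon$. Call a pair a *near-tie* if its margin is below $t'$. Charging near-ties as in Assumption 1 gives two bounds.

- **(R1)** The near-ties inside a set $S$ have $\hat P^2$-mass at most $2u\hat P(S)$.
- **(R2)** Two independent items whose laws are bounded pointwise by $\hat P/\mu$ form a near-tie with probability at most $2u/\mu$.

**Lemma 4 (Stage Q).** Let $u=L/2+\epsilon$ and $\beta\ge\min(1,100\ell u)$. Stage Q has expected cost $O(n\lambda^2)$ and satisfies $\mathbb Ew\le3\beta$.

*Proof.* The case $\beta\ge1$ is immediate. Otherwise, consider a split of a bucket of mass $\mu>\beta$, and let $z=\hat P(Z)$. By (R1), $\mathbb Ez\le2u$.

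The masses of the two new buckets satisfy $\mu_1+\mu_2\le\mu+z$. So the expected total mass of the buckets never exceeds $(1+2u/\beta)^\ell\le2$. A bucket of mass $\mu$ has at most $n\mu$ items. Thus there are at most $2n\ell$ tests in expectation, each of cost at most $48\lambda$.

In the notation of (F4), $\mu_1\le\min(\mu,\mu_-+z)$, so $\mu_1^2\le\mu_-^2+2\mu z$. The same holds for $\mu_2$ and $\mu_+$. Therefore
$$\mathbb E[\mu_1^2+\mu_2^2]\le\tfrac23\mu^2+8u\mu\le\tfrac34\mu^2.$$
After $\ell$ levels, the squared masses of the buckets heavier than $\beta$ have expected sum at most $1/n$. For the other buckets, the expected sum is at most $2\beta$.

When a bucket is split, each pair in it becomes ordered, or is a near-tie involving the pivot, or lies in one of the new buckets. So every open pair is a near-tie or lies in a final bucket. Hence $\mathbb Ew\le2u+1/n+2\beta\le3\beta$. ∎

For the other two stages, assume $h_*\in\mathcal H$. A pair is now open if two orders in $\mathcal H$ that are consistent with the run's certified answers disagree on it.

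Given $u\ge3\epsilon$, set $t'=\min(1/4,u/(3L))$. Then (R1) and (R2) apply, and each test costs $O(\lambda(1+L^2/u^2))$. To *sort* a set, run Mergesort with these tests and abandon the attempt if a test gives up. The attempt succeeds whenever the set contains no near-tie.

We will use the following compression property.

**(C)** For every finite $Y$ and $h_0\in\mathcal H$, there is $W\subseteq Y$ with $|W|\le\mathsf s$ such that every $h\in\mathcal H$ that agrees with $h_0$ on $W$ agrees with it on $Y$.

To see this, take an inclusion-minimal $W$ with the agreement property. For each $x\in W$, some order agrees with $h_0$ on $W\setminus\{x\}$ but not on $Y$, and hence not on $W$. These orders form a star.

**Stage S.** Let $k=4\mathsf s$. For $\lceil\log_2(1/\epsilon)\rceil$ rounds, draw $k$ independent pairs from $\hat P^2$ conditioned on being open, and sort all their endpoints together. Stop early if no pair is open.

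**Lemma 5.** Stage S costs $\tilde O(\mathsf s(1+L^2/u^2))$ and satisfies $\mathbb Ew=O(\mathsf s^2u)$.

*Proof.* Each round uses $O(k\log k)$ tests, which gives the cost.

Consider a round that starts with open mass $w$, and imagine drawing $k+1$ open pairs. Apply (C) to $h_*$ and their endpoints. At most $\mathsf s$ of the pairs are needed to cover $W$. The order of every other pair is implied by the true order on the endpoints of the remaining $k$ pairs. By exchangeability, the last pair fails to be implied by the sorted endpoints of the first $k$ with probability at most $\mathsf s/(k+1)\le1/4$.

Each endpoint has law at most $\hat P/w$. Two endpoints form a near-tie with probability at most $2u/w$: use (R1) if they belong to the same pair and (R2) otherwise. So sorting fails with probability at most $4k^2u/w$.

It follows that, while $w>w_0:=16k^2u$, a round at least halves $w$ in expectation. Since $w$ never increases, $\mathbb E[w\mathbf 1\{w>w_0\}]$ at least halves in every round. At the end, $\mathbb Ew\le w_0+\epsilon$. ∎

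**Stage J.** Let $k=4\mathsf j$, and draw $r=\lceil1/(k^2u)\rceil$ independent pivots $a_1,\dots,a_r$ from $\hat P$. Write $G_a=\{x:(x,a)\text{ is open}\}$. For each pivot $a$, perform $\lceil\log_2(1/\epsilon)\rceil$ rounds, stopping early if $G_a$ is empty. In each round, draw $k$ independent items from $\hat P$ conditioned on $G_a$ and sort them together with $a$.

**Lemma 6.** Stage J costs $\tilde O(r\mathsf j(1+L^2/u^2))$ and satisfies $\mathbb Ew=O(\lambda\mathsf j^2u)$.

*Proof.* The cost follows from counting tests.

**Step 1. One pivot.** Let $\mu=\hat P(G_a)$, and imagine drawing $k+1$ items from $G_a$. Consider the draws whose side of $a$ is not implied by the true order on $a$ and the other $k$ draws. They are distinct items, and they form a jump star with $h_0=h_*$. So there are at most $\mathsf j$ of them. By exchangeability, the last draw is among them with probability at most $1/4$.

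Let $z_a$ be the mass of the items near-tied with $a$. By (R2), sorting fails with probability at most $(k^2u+kz_a)/\mu$. As in Lemma 5, the final value of $\mu$ has expectation at most $4(k^2u+kz_a)+\epsilon$.

By (R1), $z_a$ has mean at most $2u$ for a random pivot. At the end of the stage, therefore, $\mathbb E\hat P(G_{a_i})\le7k^2u$ for every $i$.

**Step 2. From pivots to all pairs.** Let $q(x)$ count the indices $i$ with $x\in G_{a_i}$ at the end. Step 1 gives
$$\mathbb E\sum_x\hat P(x)q(x)\le7rk^2u.$$

For an interval $I$ of the true order on the pool, let $J(I)$ count the indices with $a_i\in I$. There are at most $n^2$ intervals. By (F3), except with probability $N^{-8}$, all of them satisfy $r\hat P(I)\le2J(I)+8\lambda$.

Let $I$ be the closed interval between $x$ and $x'$. If $J(I)>q(x)+q(x')$, some pivot $a\in I$ has $x,x'\notin G_a$. Transitivity then determines the order of $x$ and $x'$. So an open pair with $q(x)\ge q(x')$ has
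$$\hat P(I)\le\frac{4q(x)+8\lambda}r.$$
For fixed $x$, the items $x'$ that satisfy this inequality have mass at most twice its right-hand side. Counting both orientations of each pair,
$$\mathbb Ew\le\frac4r\,\mathbb E\sum_x\hat P(x)\big(4q(x)+8\lambda\big)+N^{-8}=O(\lambda k^2u).\qquad∎$$

### C.4 Completing the upper bounds

For Theorems 1 and 2, we have $\nu=0$, and the learner knows $\epsilon$, $L$ and $\mathcal H$. Let $N$ be a sufficiently large fixed power of the product of $(1+L)/\epsilon$ and the dimensions in the bound. Take $n=\lceil D(1)\lambda/\epsilon\rceil$ and $t=t_0$, and perform $\lceil\lambda\rceil$ runs.

By (7), the expected error is $O(\epsilon)$. By (1), replacing $\epsilon$ by $c\epsilon$ changes the bounds only by constant factors. It remains to evaluate the budget in Lemma 3.

**Theorem 1.** Use stage Q with $\beta=\min(1,100\ell u)$. Then $T_1=\tilde O(D(1)/\epsilon)$ and $\bar w=\tilde O(L+\epsilon)$. The bound follows from $L/\epsilon\le1+L^2/\epsilon^2$ and $D\le2D(1)/\epsilon$.

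**Bound (3).** Use stage S with $u=3\sqrt{\mathsf s}\,\epsilon$. Then $T_1=\tilde O(\mathsf s+L^2/\epsilon^2)$ and $\bar w=O(\mathsf s^{5/2}\epsilon)$.

**Bound (4).** Use stage J with $u=3\sqrt{\epsilon/(D_\infty\mathsf j^3)}$. The restriction on $\epsilon$ gives $u\ge3\epsilon$ and $r=O(1/(\mathsf j^2u))$. The budget is
$$\tilde O\Big(\frac1{\mathsf ju}+\frac{D_\infty\mathsf j^2u}\epsilon+D_\infty+\frac{L^2}{\mathsf ju^3}+\frac{D_\infty L^2}{\epsilon^2}\Big).$$
The first three terms are $O(\sqrt{D_\infty\mathsf j/\epsilon})$. The fourth is at most $\sqrt{D_\infty\mathsf j^7\epsilon}\le1$ times the fifth. ∎

**Theorem 3.** Set $N=T$ and use stage Q. Let $n\ge4$, $1/t\ge4$ and $1/\beta\ge1$ range over the powers of two up to $T$. Perform $\lceil\lambda\rceil$ runs for each triple, and divide the budget equally among these $O(\log^4T)$ runs.

Fix a class and an admissible $\epsilon$ for which $\nu+\epsilon$ is within a factor of two of its infimum. Some triple is within a factor of two of the parameters used for Theorem 1 and meets the conditions of Lemmas 3 and 4. The condition on $T$ gives its runs enough budget. Lemma 2 covers all runs and classes, so (7) holds for the overall minimizer. ∎

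## D Proofs of the lower bounds

### D.1 The lower bounds in Theorem 1

Let $\eta=4\epsilon$ and $m=\lfloor1/(8\epsilon)\rfloor$. Take a shattered family of $r\le m$ blocks. Let block $b$ have $n_b$ non-pivot items, and put $K=\sum_bn_b$. By (1), $D(\lceil1/\epsilon\rceil)\le16D(m)$. It therefore suffices to prove the bounds with $K$ in place of $D$.

**Step 1. Weights.** Give each non-pivot item of block $b$ mass $\eta/n_b$, and give its pivot mass $(1-r\eta)n_b/K$. Since $r\eta\le1/2$, putting an item on the wrong side of its pivot adds at least $\eta/K$ to the error.

Choose the sides $\xi\in\{0,1\}^K$ uniformly, and let $h_*$ be a corresponding order from Definition 1. A learner with expected error at most $\epsilon$ estimates the bits of $\xi$ with average error at most $1/4$. By Fano's inequality for each bit and concavity of the binary entropy $H$, its observations carry at least
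$$K\big(\log2-H(1/4)\big)\ge K/8$$
nats of information about $\xi$.

**Step 2. Noise.** If $L<40\epsilon$, use a noiseless annotator. Each comparison carries at most $\log2$ nats, so $T\ge K/8\ge cK(1+L^2/\epsilon^2)$.

Otherwise, put $\gamma=10\eta/L\le1$. Answer comparisons between blocks without noise. Within block $b$, use the Bradley–Terry model in which the item of rank $i\in\{0,\dots,n_b\}$ has score $\gamma i/n_b$.

We check Assumption 1. Since $\sigma(s)-1/2\ge s/5$ on $[0,1]$, two items with margin below $t$ lie in one block and differ in rank by less than $5tn_b/\gamma$. Let $A_t(x)$ consist of the non-pivot items other than $x$ that lie in its block and within this rank distance. Their mass is at most
$$\frac{10tn_b}\gamma\cdot\frac\eta{n_b}=Lt.$$
Every pair within a block contains a non-pivot item, so every near-tie is charged.

**Step 3. Information.** Comparisons between blocks carry no information about $\xi$. Given the past, a comparison within a block carries at most
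$$\max_{|s|\le\gamma}\mathrm{KL}\big(\mathrm{Ber}(\sigma(s))\,\|\,\mathrm{Ber}(1/2)\big)\le\gamma^2/8$$
nats. By the chain rule, $T\ge K/\gamma^2\ge cK(1+L^2/\epsilon^2)$.

**Step 4. Uniform sampling.** A pair drawn from $P^2$ consists of distinct items of one block with probability at most $2\eta(1-r\eta)+r\eta^2\le2\eta$. In both noise regimes, the bound on the information per comparison is multiplied by $2\eta$. This gives the extra factor $1/\epsilon$. ∎

### D.2 Proof of (2)

Take a star with $|W|=k$. For each $x\in W$, keep one item of $Y$ whose order relative to $x$ differs between $h_x$ and $h_0$. We may thus assume $|Y|\le2k$. Under the uniform distribution on $Y$, each $h_x$ is at distance at least $\rho=1/(2k^2)$ from $h_0$.

For a jump star, instead give $a$ mass $1/2$ and each item of $W$ mass $1/(2k)$. The distance is then at least $\rho=1/(2k)$.

Use a noiseless annotator and suppose $T\le k/4$. Fix the learner's randomness and run it on $h_0$. At least $k/2$ items of $W$ are never compared. For each such $x$, the learner returns the same order on $h_x$ as on $h_0$, so its errors on these two instances sum to at least $\rho$.

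Averaging over $x$ and the randomness, some instance has expected error at least $\rho/4$. Thus $T^*>k/4$ whenever $\epsilon<\rho/4$. Stars and jump stars can be restricted to any smaller $W$, so taking the largest admissible $k$ proves (2). The case $\epsilon=1/8$ is covered by Theorem 1. ∎

## E Proofs of Theorem 2 and the examples

### E.1 The classification

Clearly $\mathsf j\le\mathsf s$. By (C), an order from $\mathcal H$ on $q$ items is determined by an ordered tuple of at most $\mathsf s$ of them. A shattered family with $K$ non-pivot items has at most $2K$ items, so $2^K\le(2K+1)^{\mathsf s}$. Thus $\mathsf s<\infty$ implies $D_\infty<\infty$. The five conditions are therefore exclusive and exhaustive.

- **Type I** follows from (3) and the lower bound in Theorem 1.
- **Type II** follows from (4), (2) and the lower bound in Theorem 1. Values of $\epsilon$ above the threshold in (4) are absorbed into the class-dependent constant.
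- **Type III** follows from Theorem 1 and (2).
- **Type IV.** A block holds at most $D(1)$ non-pivot items, so there are shattered families with arbitrarily many blocks. Hence $m\le D(m)\le mD(1)$, and Theorem 1 gives the rate.
- **Type V** follows from the lower bound in Theorem 1. ∎

### E.2 The four hybrid classes

With at most one nonzero offset, there are at most $q^2$ orders on $q$ items, so $D_\infty<\infty$.

With offsets in $[-2,2]$, two orders can disagree on $(x,a)$ only if $|x-a|\le4$. Hence $\mathsf j,D(1)\le8$.

One small offset can swap any one of the pairs $\{2i,2i+1\}$, which gives $\mathsf s=\infty$. Many small offsets can swap any set of these pairs, which gives $D_\infty=\infty$.

One large offset can move any one positive integer below $0$, which gives $\mathsf j=\infty$. Many large offsets can move any set of them, which gives $D(1)=\infty$. These facts give the four types in Section 5.1. ∎

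### E.3 Proof of Corollary 1

On a finite set, each order in the class is induced without ties by some $\theta$.

**Step 1. The block dimension is $d$.** In a shattered family, the differences between items and their pivots admit every strict sign pattern. They are therefore linearly independent, and $D(m)\le d$. The block $\{0,e_1,\dots,e_d\}$ with pivot $0$ gives equality. Any scores on this block are linear up to an additive constant. So the Bradley–Terry instances of Appendix D.1 belong to the linear model.

**Step 2. Dimension at most two.** The parameters that induce $h_0$ on a finite set form an open cone, defined by at most two pairs. Every $h_x$ in a star reverses one of these pairs, so $x$ is one of their endpoints. Thus $\mathsf s\le4$, and the class has type I.

**Step 3. Dimension at least three.** It remains to prove $T^*\ge cd/\epsilon$. For $\epsilon\ge1/32$, this follows from Theorem 1. Otherwise, let $k\ge4$ be the largest even integer below $1/(8\epsilon)$. We combine $g=\lfloor d/3\rfloor$ copies of the construction of Kane et al. (2017).

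For $b\le g$ and $j\le k$, let item $(b,j)$ have the coordinates
$$-(4k^2)^{-(bk+j)}(1,j,j^2)$$
in the $b$-th group of three coordinates, and zeros elsewhere. Give it mass $1/(2gk)$, and give the origin mass $1/2$. Draw $i_1,\dots,i_g$ independently and uniformly from $\{1,\dots,k\}$. Choose $\theta_*$ so that item $(b,j)$ has score
$$-(4k^2)^{-(bk+j)}\big((j-i_b)^2-\tfrac12\big).$$

This score is positive exactly when $j=i_b$. The last factor has absolute value in $[1/2,k^2]$, so the absolute scores strictly decrease with $bk+j$. A noiseless comparison is therefore determined by the signs of its two items. We may replace $T$ comparisons by $2T$ probes of signs.

Suppose $T\le gk/16$. At most $g/4$ groups receive more than $k/2$ probes. In each group, the first $k/2$ distinct probes find the positive item with probability at most $1/2$. So, in expectation, at least $g/4$ groups end with the positive item not found and at least two items unprobed.

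In such a group, the positive item is uniform among the unprobed ones, given the observations. In expectation, at least one item of the group is then placed on the wrong side of the origin. The expected error is at least
$$\frac g4\cdot\frac1{2gk}=\frac1{8k}>\epsilon.$$
Hence $T^*>gk/16\ge cd/\epsilon$.

**Step 4. Logistic annotators.** Each noiseless linear instance used here is the limit of logistic instances as $\theta_*$ is scaled up. These eventually satisfy Assumption 1 for every $L$. For a fixed budget, their expected errors converge to the noiseless error. The lower bounds therefore hold within the logistic model. ∎

### E.4 Proof of Corollary 2

On $q$ items, there are at most $q^{2d}$ linear orders by (F1). Adding $k$ offsets amounts to at most $k$ moves of a single item, with at most $q^2$ choices for each move. A shattered family with $K$ non-pivot items thus satisfies $2^K\le(2K)^{2(d+k)}$. Hence
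$$D_\infty=O\big((d+k)\log(2(d+k))\big).$$
Apply Theorem 3 to the classes with $k=0,\dots,T-1$, and solve its budget condition for $\epsilon$. If the resulting $\epsilon$ exceeds $1/8$, the claimed bound is trivial. ∎
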